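\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pc}{\mathcal{P}_c}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}{\mathbf{1}}

\title{Estimating a mean with bounded relative standard deviation\\ at the optimal cost for every distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic step in randomized approximation is to estimate the mean of a nonnegative random variable to relative error $\eps$, with failure probability $\delta$, given a bound $c$ on its relative standard deviation. Huber showed that $\lceil 2(c^2\eps^{-2}+1)(1-\eps^2)^{-1}\ln(2/\delta)\rceil$ samples suffice. We give a sequential scheme with the same guarantee that never uses more samples than this, and whose expected number of samples is optimal for each individual distribution up to a factor $1+o(1)$ as $\delta\to0$. The $o(1)$ is uniform over the distribution, $c$, and $\eps\le\min(c,1/2)$. If the unknown true relative standard deviation is $s<c$, then as $\eps,\delta\to0$ the leading constant $2c^2$ falls to $(\sqrt{c^2+s^2}+\sqrt2\,s)^2/4$, a saving of up to a factor of eight. For every $c$ and $\eps$ and all small $\delta$, even the worst-case expected cost is below the cost of every scheme with a fixed number of samples.
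\end{abstract}

\section{Introduction}

Monte Carlo algorithms for counting and integration, such as those for DNF formulas~\cite{kl} and volumes of convex bodies~\cite{dfk}, produce iid copies of a nonnegative random variable $X$ whose mean is the desired answer. Their analysis supplies a bound $c$ on the ratio of the standard deviation to the mean. Each copy is expensive, so the cost of estimating the mean is the number of copies drawn.

Write $\mu(P)$ for the mean of a law $P$. Let $\Pc$ be the set of laws on $[0,\infty)$ with $0<\mu(P)<\infty$ and standard deviation at most $c\mu(P)$. Throughout, $c>0$, $\eps,\delta\in(0,1)$, and
\[
L=\ln(2/\delta),\qquad \rho=\frac{1+\eps}{1-\eps},\qquad \tau=\frac{\eps^2}{c^2},\qquad K=1+c^2 .
\]

\begin{definition}
A scheme reads iid draws $X_1,X_2,\dots$ up to a stopping time $N$ and then returns $\hat\mu$. It may use independent auxiliary randomness. It is an \emph{$(\eps,\delta)$-randomized approximation scheme}, or $(\eps,\delta)$-ras, if $\Prob_P(|\hat\mu/\mu(P)-1|>\eps)\le\delta$ for every $P\in\Pc$.
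\end{definition}

The sample average needs order $c^2\eps^{-2}\delta^{-1}$ draws. Building on Catoni's $M$-estimator~\cite{catoni}, Huber reduced this to $(2+o(1))c^2\eps^{-2}\ln(1/\delta)$ in~\cite{huber17}, and then to
\begin{equation}\label{eq:huber}
\left\lceil 2(c^2\eps^{-2}+1)(1-\eps^2)^{-1}L\right\rceil
\end{equation}
in~\cite{huber19}. For the related problem of additive error $\Delta$ under a variance bound $\sigma^2$, van Parys and Zwart~\cite{vpz} found the exact fixed-sample error exponent, $\frac12\ln(1+\Delta^2/\sigma^2)$.

With a fixed number of draws, the leading constant $2c^2$ cannot be improved. But $c$ comes from a worst-case analysis, and the true relative standard deviation $s$ may be far smaller. The estimator of Lee and Valiant~\cite{lv} has an error that adapts to the true variance, but this does not tell the user when to stop, because a sample that looks concentrated may have missed rare large values. We determine how early it is safe to stop.

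For $P\in\Pc$ and $d\ge0$ let $\mathcal B(d)=\{Q\in\Pc:\KL(P\|Q)\le d\}$, where $\KL$ is Kullback--Leibler divergence. Let $m_+(d)$ and $m_-(d)$ be the supremum and infimum of the means of the laws in $\mathcal B(d)$, and put
\[
w(d)=\ln\frac{m_+(d)}{m_-(d)},\qquad D=D(P,c,\eps)=\inf\{d:w(d)>\ln\rho\}.
\]
Thus $D$ is the radius beyond which no single answer is accurate for all the laws near $P$. Our main result is the following.

\begin{theorem}\label{thm:main}
There is an $(\eps,\delta)$-ras, depending only on $c,\eps,\delta$, whose number of draws always satisfies
\begin{equation}\label{eq:cap}
N\le\bar n:=\left\lceil\frac{2L}{\ln(1+\eps^2/c^2)}\right\rceil\le\left\lceil(2c^2\eps^{-2}+1)L\right\rceil,
\end{equation}
and for which, for every $P\in\Pc$,
\begin{equation}\label{eq:upper}
\E_P N\le\frac{L+C\sqrt L\,\ln(e+L)}{D}.
\end{equation}
Conversely, the number of draws $N'$ of any $(\eps,\delta)$-ras satisfies, for every $P\in\Pc$,
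\begin{equation}\label{eq:lower}
\E_P N'\ge\frac{L-C\sqrt L\,\ln(e+L)}{D}.
\end{equation}
Here $C$ depends only on an upper bound $A$ for $\eps/c$ and $1/(1-\eps)$. In particular, it is an absolute constant for $\eps\le\min(c,1/2)$.
\end{theorem}

The bound~\eqref{eq:cap} never exceeds~\eqref{eq:huber}. The lower bound~\eqref{eq:lower} applies even to a scheme designed with $P$ in mind. The next result evaluates $D$.

\begin{theorem}\label{thm:constant}
Let $P\in\Pc$ have relative standard deviation $s$. For every $\eps$,
\begin{equation}\label{eq:explicit}
\frac1D\le\frac{(1+\eps)^2\bigl(c+(1+\sqrt2)s+\sqrt{2\eps}\bigr)^2}{4\eps^2}+\frac12 .
\end{equation}
If $s<c$, then $\eps^2/D\to(\sqrt{c^2+s^2}+\sqrt2\,s)^2/4$ as $\eps\to0$.
\end{theorem}

So for fixed $c$ and $P$ with $s<c$, as $\eps$ and $\delta$ tend to zero at any relative rate,
\begin{equation}\label{eq:asym}
\E_PN\sim\frac{\bigl(\sqrt{c^2+s^2}+\sqrt2\,s\bigr)^2}{4}\,\eps^{-2}\ln(1/\delta),
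\end{equation}
and no scheme does better. This is about $42\%$ of~\eqref{eq:huber} when $s=c/2$, and one eighth of it when $s=0$. Letting $s\uparrow c$ recovers the worst-case constant $2c^2$. For fixed $\eps$ there is a gain in the worst case too, although it is small when $\eps\ll c$.

\begin{theorem}\label{thm:worst}
For every $c$ and $\eps$ there are $\gamma,\delta_0>0$ with the following property. If $\delta<\delta_0$ and some $(\eps,\delta)$-ras always uses at most $n$ draws, then the scheme of Theorem~\ref{thm:main} has $\sup_{P\in\Pc}\E_PN\le(1-\gamma)n$.
\end{theorem}

Optimality for each distribution was achieved for $[0,1]$-valued variables, up to a constant factor, by Dagum, Karp, Luby and Ross~\cite{dklr}. Divergence radii like $D$ are the usual measure of difficulty in sequential identification~\cite{dk,pbc}, and our lower bound uses the usual change of measure. Our stopping statistic is an empirical likelihood ratio~\cite{owen}, in the dual form developed in~\cite{ht,ajg}. The closest result is that of Deep, Bassamboo and Juneja~\cite{dbj}. They show that fixed-sample intervals built from such statistics have optimal limiting width as $\delta\to0$, for a fixed law with bounded support or a known bound on an absolute moment.

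Two further difficulties arise here. The class $\Pc$ is not convex, and~\eqref{eq:asym} needs bounds that remain sharp when $1/\eps$ is arbitrarily large compared with $1/\delta$. The main tool for both is a growth estimate for $w$ that holds for every $P$ (Lemma~\ref{lem:growth}).

Section~\ref{sec:est} builds the estimator and proves that it is correct. Section~\ref{sec:samples} completes the proof of Theorem~\ref{thm:main}, and Section~\ref{sec:constant} proves Theorems~\ref{thm:constant} and~\ref{thm:worst}. Sections~\ref{sec:comp} and~\ref{sec:num} treat computation and numerical examples.

\section{The estimator}\label{sec:est}

Let $\mathcal C$ be the cone of polynomials $q(x)=q_0+q_1x+q_2x^2$ that are nonnegative on $[0,\infty)$. For $m>0$ put
\[
\ell_m(q)=q_0+q_1m+q_2Km^2,\qquad F_m=\{q\in\mathcal C:\ell_m(q)=1\}.
\]
The functional $\ell_m$ is expectation under the gamma law with mean $m$ and variance $c^2m^2$, so it is positive on $\mathcal C\setminus\{0\}$. Hence $F_m$ is a compact convex set of dimension two. It contains the constant $1$.

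Call a measurable function $f$ on $[0,\infty)$ a \emph{bet against $m$} if $0\le f\le q$ for some $q\in F_m$. Since $q_2\ge0$,
\begin{equation}\label{eq:bet}
\E_Qf\le1\quad\text{whenever } Q\in\Pc \text{ and } \mu(Q)=m .
\end{equation}
If $f$ is a bet against $m$, then $x\mapsto f(ax)$ is a bet against $m/a$. It follows that a nondecreasing bet against $m$ is a bet against every smaller mean, and a nonincreasing one is a bet against every larger mean.

The first lemma is a relative-error form of Catoni's quadratic envelopes~\cite{catoni}, with the coefficients optimized as in~\cite{vpz}.

\begin{lemma}\label{lem:pair}
For $u\in(0,1)$ there is a bounded, positive, continuous, nondecreasing function $\phi_u$ on $[0,\infty)$ such that $\phi_u$ is a bet against every $m\le1-u$ and $(1+u^2/c^2)/\phi_u$ is a bet against every $m\ge1+u$.
\end{lemma}

\begin{proof}
Put $\alpha=(1-u)(1-c^2/u)$, $\beta=(1+u)(1+c^2/u)$ and $v=c^2(c^2+u^2)(1-u^2)/u^2$. Let
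\[
q_-(x)=\frac{1+u}{2v}\bigl((x-\alpha)^2+v\bigr),\qquad q_+(x)=\frac{1-u}{2v}\bigl((x-\beta)^2+v\bigr).
\]
From $\ell_m((x-y)^2)=(m-y)^2+c^2m^2$ we get $q_-\in F_{1-u}$ and $q_+\in F_{1+u}$. Also $\beta-\alpha=2(c^2+u^2)/u$ and
\[
\bigl((x-\alpha)^2+v\bigr)\bigl((x-\beta)^2+v\bigr)=\bigl((x-\alpha)(x-\beta)+v\bigr)^2+v(\beta-\alpha)^2 ,
\]
so $q_-q_+\ge1+u^2/c^2$ everywhere. Let $\tilde x$ be the point of $[\alpha,\beta]$ nearest to $x$, and set $\phi_u(x)=q_-(\tilde x)$. Then $\phi_u$ is nondecreasing, $\phi_u\le q_-$, and $(1+u^2/c^2)/\phi_u(x)\le q_+(\tilde x)\le q_+(x)$.
\end{proof}

This gives the estimate that is used if sampling does not stop early. Let $\xi$ be independent of the data with density $e^{-|z|}/2$, and set
\begin{equation}\label{eq:fallback}
\Psi(y)=\sum_{i=1}^{\bar n}\ln\frac{\phi_\eps(X_i/y)}{\sqrt{1+\tau}},\qquad
\bar\mu=(1-\eps^2)\sup\{y>0:\Psi(y)>\xi\}.
\end{equation}
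If the set is empty or unbounded, take $\bar\mu=1$. The random level is a randomized Markov inequality in the spirit of~\cite{rm}. It halves the failure bound, which leaves $\delta/2$ to spend on early stopping.

\begin{lemma}\label{lem:fallback}
If $P\in\Pc$ has mean $\mu$, then $\Prob_P(|\bar\mu/\mu-1|>\eps)\le\delta/2$.
\end{lemma}

\begin{proof}
Let $y_0=\mu/(1+\eps)$ and $y_1=\mu/(1-\eps)$. By Lemma~\ref{lem:pair} and~\eqref{eq:bet}, both $\E e^{\Psi(y_1)}$ and $\E e^{-\Psi(y_0)}$ are at most $(1+\tau)^{-\bar n/2}\le\delta/2$. For all real $z$ we have $\Prob(\xi<z)\le e^z/2$ and $\Prob(\xi\ge z)\le e^{-z}/2$. So $\Psi(y_1)\le\xi<\Psi(y_0)$ except with probability $\delta/2$. Since $\Psi$ is nonincreasing, the supremum in~\eqref{eq:fallback} then lies in $[y_0,y_1]$.
\end{proof}

To stop early, we discard a candidate mean $m$ when the best bet against it has gained enough. Define
\[
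W_n(m)=\max_{q\in F_m}\prod_{i=1}^nq(X_i).
\]
We need a tail bound for $W_n(\mu)$ that does not depend on $n$, since a term $\ln n$ in the threshold would dominate $L$ for small $\eps$. Bounds of this kind appear in~\cite{ragrawal} for multinomial data and in~\cite{ming} for a single mean constraint. The proof below combines the volume argument of Blum and Kalai~\cite{bk} with log-concavity.

\begin{lemma}\label{lem:tail}
If $P\in\Pc$ has mean $\mu$, then $\Prob_P(W_n(\mu)\ge e^t)\le67\,t^2e^{-t}$ for all $n\ge1$ and $t\ge2$.
\end{lemma}

\begin{proof}
Put $\kappa=2/(3t)$, $\theta=1-\kappa$ and $\alpha=\kappa/\theta\le1/2$. For $q\in F=F_\mu$ write $\Pi(q)=\prod_iq(X_i)$, $\bar q=(1+q)/2$ and $a(q)=\E[1/\bar q(X)]\in[1,2]$. For $y\ge0$,
\begin{align*}
y^\theta&\le(1-2\kappa)y+2\kappa\sqrt y=1+\theta(y-1)-\kappa(\sqrt y-1)^2,\\
\frac2{1+y}&=1-\frac{y-1}2+\frac{(y-1)^2}{2(1+y)}\le1-\frac{y-1}2+(\sqrt y-1)^2 .
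\end{align*}
Add $\kappa$ times the second line to the first, put $y=q(X)$, and use $\E q\le1$. This gives $\E q^\theta+\kappa a(q)\le1+\kappa$. Since $\ln z\le z-1$, it follows that $\E q^\theta\le a(q)^{-\kappa}$.

Let $dq$ be area measure on $F$, let $I=\int_Fa(q)^{-\kappa n}dq$, and let $\pi(dq)=I^{-1}a(q)^{-\kappa n}dq$. The variables
\[
U=I^{-1}\int_F\Pi(q)^\theta\,dq,\qquad V=\int_Fa(q)^{-n}\,\Pi(\bar q)^{-1}\,\pi(dq)
\]
have $\E U\le1$ and $\E V=1$. Let $\hat q$ attain $W=W_n(\mu)$. The map $q\mapsto(1-\alpha)\hat q+\alpha\bar q$ sends $F$ into itself and multiplies areas by $(\alpha/2)^2\ge(\kappa/2)^2$. Moreover $\Pi((1-\alpha)\hat q+\alpha\bar q)\ge W^{1-\alpha}\Pi(\bar q)^\alpha$. Therefore
\[
U\ge\frac{\kappa^2}4W^{1-2\kappa}I^{-1}\!\int_F\Pi(\bar q)^\kappa dq
=\frac{\kappa^2}4W^{1-2\kappa}\!\int_F\bigl(a(q)^{-n}\Pi(\bar q)^{-1}\bigr)^{-\kappa}\pi(dq)
\ge\frac{\kappa^2}4W^{1-2\kappa}V^{-\kappa},
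\]
by Jensen's inequality. H\"older's inequality gives $\E(UV^\kappa)^{1/(1+\kappa)}\le1$. So by Markov's inequality,
\[
\Prob(W\ge e^t)\le\bigl(4\kappa^{-2}e^{-(1-2\kappa)t}\bigr)^{1/(1+\kappa)}\le4\kappa^{-2}e^{-(1-3\kappa)t}=9e^2t^2e^{-t}.\qedhere
\]
\end{proof}

\begin{algo}\label{alg}
Let $J=\lceil L\rceil$, and let $t>2$ solve $67Jt^2e^{-t}=\delta/2$.
\begin{enumerate}
\item For $j=1,\dots,J-1$, extend the sample to size $n=n_j:=\lceil j\bar n/J\rceil$ and form
\[
S_n=\{m>0:W_n(m)<e^t\}.
\]
If no two points of $S_n$ have ratio greater than $\rho$, stop and return $(1-\eps)\sup S_n$, or $1$ if $S_n$ is empty.
\item If step 1 does not stop, extend the sample to size $n_J=\bar n$ and return $\bar\mu$.
\end{enumerate}
\end{algo}

The rule is measurable because $W_n(m)=\max_{q\in F_1}\prod_iq(X_i/m)$ is jointly continuous in $m$ and the data. By Lemma~\ref{lem:tail}, the true mean lies in every $S_{n_j}$ except with probability $\delta/2$, and in that case any answer returned in step~1 has relative error at most $\eps$. Together with Lemma~\ref{lem:fallback}, this shows that Algorithm~\ref{alg} is an $(\eps,\delta)$-ras. The second inequality in~\eqref{eq:cap} follows from
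\begin{equation}\label{eq:log}
1/\ln(1+z)\le1/z+1/2\qquad(z>0).
\end{equation}
Any $(\eps,\delta/2)$-ras with a smaller fixed sample size could replace $\bar\mu$, with the later checks omitted. This would only decrease $N$.

\section{The number of samples}\label{sec:samples}

Fix $P\in\Pc$. Rescaling $X$ changes none of $w$, $D$ and $N$. We write $\delta_x$ for the point mass at $x$, and we use the standard inequality
\begin{equation}\label{eq:dv}
\KL(P\|Q)\ge\E_P\ln f-\ln\E_Qf .
\end{equation}
To certify membership in $\Pc$ we use the functions
\[
g_m(x)=x^2-2Kmx+Km^2=(x-Km)^2-Kc^2m^2\qquad(m>0).
\]
If a law $Q$ on $[0,\infty)$ has $\E_Qg_m\le0$ for some $m$, then $\mu(Q)>0$ and $\E_QX^2\le K(2m\mu(Q)-m^2)\le K\mu(Q)^2$, so $Q\in\Pc$. Conversely, every $Q\in\Pc$ has $\E_Qg_{\mu(Q)}\le0$.

\subsection{Growth of the range of means}

The variance constraint can obstruct an attempt to raise $m_+$ or to lower $m_-$. The next proof shows that it cannot obstruct both at once.

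\begin{lemma}\label{lem:growth}
For $0\le d\le d'$ we have $w(d')\ge w(d)+c(\sqrt{d'}-\sqrt d)/85$.
\end{lemma}

\begin{proof}
We may assume $w(d')<\infty$. The increment of a nondecreasing function is at least the integral of its derivative. So it suffices to show $w'(d)\ge c/(169\sqrt d)$ at each $d>0$ where $w$ is finite and differentiable.

At such a $d$, the means in $\mathcal B(d)$ lie in a compact subinterval of $(0,\infty)$, and so the second moments are bounded. Thus $\mathcal B(d)$ is tight and uniformly integrable. Second moments and $\KL(P\|\cdot)$ are weakly lower semicontinuous, so $m_-(d)$ and $m_+(d)$ are attained by laws $Q_0,Q_1\in\mathcal B(d)$. Rescale so that $\mu(Q_1)=1$, and write $m_0=\mu(Q_0)\le1$.

A \emph{move} at a law $Q\in\Pc$ with mean $m$ is a signed measure $\sigma=kQ+b\delta_y$, with $k$ a bounded function and $b,y\ge0$, such that $\int g_m\,d\sigma\le0$. Define
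\[
\mathrm{gain}=\int(x/m-1)\,d\sigma,\qquad\mathrm{cost}=\sigma(\R)-\E_Pk .
\]
For small $h>0$ the law $Q^h=(Q+h\sigma)/(1+h\sigma(\R))$ lies in $\Pc$, and
\[
\ln\mu(Q^h)=\ln m+h\cdot\mathrm{gain}+O(h^2),\qquad\KL(P\|Q^h)\le\KL(P\|Q)+h\cdot\mathrm{cost}+O(h^2).
\]
It is therefore enough to find a move at $Q_1$ with positive gain, or at $Q_0$ with negative gain, such that
\begin{equation}\label{eq:move}
\mathrm{cost}\le169(\sqrt d/c)\,|\mathrm{gain}| .
\end{equation}
Note that $g_1(1+z)=z^2-2c^2z-c^2$.

\emph{Case 1: $\max(1,c)\sqrt d\ge1/100$.} Take $\sigma=\delta_{1+z}$ with $z=\max(c,c^2)$. This is a move at $Q_1$ with gain $z$ and cost $1$, so~\eqref{eq:move} holds.

Assume from now on that $\max(1,c)\sqrt d<1/100$. Let $p,p_0,p_1$ be densities of $P,Q_0,Q_1$ with respect to a common measure. Then $\int(\sqrt p-\sqrt{p_i})^2\le\KL(P\|Q_i)\le d$. On the set $B_i=\{p>4p_i\text{ or }p_i>4p\}$ the integrand is at least $\max(p,p_i)/4$. Hence $P(B_i)\le4d$, $Q_i(B_i)\le4d$, and $Q_1(B_0\setminus B_1)\le4P(B_0)\le16d$. We can therefore choose a bounded set $G$, disjoint from $B_0\cup B_1$, with $P(G^c)\le25d$ and $Q_1(G^c)\le25d$.

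Let $\bar x$ be the mean of $Q_1$ conditioned on $G$, and let $V=\int_G(x-\bar x)^2dQ_1$. By Cauchy--Schwarz,
\[
\Bigl|\int_G(x-1)\,dQ_1\Bigr|=\Bigl|\int_{G^c}(x-1)\,dQ_1\Bigr|\le5c\sqrt d .
\]
Thus $|\bar x-1|\le6c\sqrt d$, so $g_1(\bar x)\le-0.87c^2$ and
\[
\int_Gg_1\,dQ_1=V+Q_1(G)g_1(\bar x)\le V-3c^2/4 .
\]

\emph{Case 2: $V\le c^2/2$.} Take $\sigma=\ind_GQ_1+144d\,\delta_{1+z}$ with $z=c/(24\sqrt d)$. The atom adds at most $144dz^2=c^2/4$ to $\int g_1\,d\sigma$, so $\sigma$ is a move at $Q_1$. Its gain is at least $6c\sqrt d-5c\sqrt d$, and its cost is at most $P(G^c)+144d\le169d$. So~\eqref{eq:move} holds.

\emph{Case 3: $V>c^2/2$.} Take $\sigma=(x-\bar x)\ind_GQ_1$. Then $\sigma(\R)=0$ and $\int x\,d\sigma=V$, so
\[
\int g_{m_0}\,d\sigma=\int g_1\,d\sigma+2K(1-m_0)V\ge\int g_1\,d\sigma .
\]
If $\int g_1\,d\sigma\le0$, then $\sigma$ is a move at $Q_1$ with gain $V$. Otherwise $-\sigma$ is a move at $Q_0$ with gain $-V/m_0\le-V$. In either case the density with respect to the relevant $Q_i$ is $k=\pm(x-\bar x)\ind_G\,p_1/p_i$, with $0/0=0$. It is bounded because $p_1\le16p_i$ on $G$. Since also $p\le4p_i$ on $G$,
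\[
\mathrm{cost}=\int k(p_i-p)\le\Bigl(d\int k^2(\sqrt{p_i}+\sqrt p)^2\Bigr)^{1/2}\le12\sqrt{Vd}\le17(\sqrt d/c)V .
\]
This proves~\eqref{eq:move} in the last case.
\end{proof}

We have $w(d)\le\ln\rho$ for $d<D$ and $w(d)>\ln\rho$ for $d>D$. So for $h>0$ the lemma gives
\begin{equation}\label{eq:stable}
w\bigl((\sqrt D+85h/c)^2\bigr)\ge\ln\rho+h,\qquad w\bigl((\sqrt D-85h/c)^2\bigr)\le\ln\rho-h,
\end{equation}
the second provided that $85h/c\le\sqrt D$.

For the rest of this section $\mu(P)=1$, and $C$ denotes a constant that depends only on $A$ and may change from line to line.

\begin{lemma}\label{lem:local}
We have $\tau/C\le D\le C\tau\le C$. Moreover, there are $M\in(1,1+C\eps]$ and positive functions $f_-,f_+$ such that $f_-$ is a bet against every $m\le1/M$, $f_+$ is a bet against every $m\ge M$, and
\[
\E_P[1/f_\pm]\le\exp(-D-\tau/C).
\]
\end{lemma}

\begin{proof}
Suppose $Q_0,Q_1\in\Pc$ have $\mu(Q_1)/\mu(Q_0)>\rho$, and rescale for the moment so that $\mu(Q_0)=1-\eps$. Apply~\eqref{eq:dv} to $Q_0$ with $\phi_\eps$ and to $Q_1$ with $(1+\tau)/\phi_\eps$. The two divergences then sum to at least $\ln(1+\tau)$. Hence $D\ge\frac12\ln(1+\tau)\ge\tau/C$. Lemma~\ref{lem:growth} with $w(0)=0$ gives $D\le(85c^{-1}\ln\rho)^2\le C\tau$, and $\tau\le A^2$.

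For $m>\rho$, let $Q=(1-a)P+a\delta_{Km}$ with $a=(m-1)/(Km-1)$. It has mean $m$ and second moment at most $(1-a)K+aK^2m^2\le Km^2$, so $Q\in\Pc$. Also $\KL(P\|Q)\le-\ln(1-a)=\ln(1+(1-1/m)/c^2)$. Using the pair $P,Q$ and letting $m\downarrow\rho$, we find
\[
c^2(e^D-1)\le1-1/\rho\le1-1/(2A).
\]
Define $u>0$ by $u^2=c^2(e^D-1)+\eps^2/(4A)$. Then $u^2\le1-1/(4A)$, $u\le C\eps$, and $\ln(1+u^2/c^2)\ge D+\tau/C$. Take
\[
M=\frac{1+u}{1-u},\qquad f_-(x)=\phi_u((1+u)x),\qquad f_+(x)=\frac{1+u^2/c^2}{\phi_u((1-u)x)} .
\]
By Lemma~\ref{lem:pair} these are bets against the stated means, and $(1+u^2/c^2)/f_\pm$ are bets against $1$. Now apply~\eqref{eq:bet} to $P$.
\end{proof}

If $L$ is bounded by a constant depending on $A$, then $\bar n\le C/D$, and~\eqref{eq:upper} and~\eqref{eq:lower} both hold once $C$ is large enough. So we assume from now on that $L$ is sufficiently large in terms of $A$, and we put
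\[
\eta=L^{-1/2}.
\]

\subsection{The lower bound}

Mixing a little of $P$ into an alternative law bounds the likelihood ratio. The mixture may leave $\Pc$, but one small atom brings it back.

\begin{lemma}\label{lem:smooth}
Let $Q$ be a law on $[0,\infty)$ with mean $m\in[1/M,M]$ and second moment at most $K(m^2+\eta\eps^2)$. There is $Q'\in\Pc$ with
\[
|\ln(\mu(Q')/m)|\le C_1\eta\eps,\qquad Q'\ge e^{-C\eta\tau}\bigl((1-\eta)Q+\eta P\bigr),
\]
where $C_1$ depends only on $A$. Furthermore, $Z=\ln(dP/dQ')$ and $k=\KL(P\|Q')$ satisfy
\begin{equation}\label{eq:mgf}
\E_Pe^{\theta Z}\le\exp(\theta k+3\theta^2k\ln L)\qquad(|\theta|\le\eta).
\end{equation}
\end{lemma}

\begin{proof}
The law $R=(1-\eta)Q+\eta P$ has mean $r=(1-\eta)m+\eta$, and $|\ln(r/m)|\le C\eta\eps$. Its second moment is at most $Kr^2(1+\zeta)$, where $\zeta=\eta((m-1)^2+\eps^2)/r^2\le C\eta\eps^2$. Thus $\E_Rg_r\le Kr^2\zeta$, while $g_r(Kr)=-Kc^2r^2$. It follows that
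\[
Q'=\frac{c^2R+\zeta\delta_{Kr}}{c^2+\zeta}
\]
lies in $\Pc$. Its mean is $r(1+\zeta c^2/(c^2+\zeta))\in[r,r(1+\zeta)]$, and $Q'\ge e^{-\zeta/c^2}R$. This proves the first two claims.

For large $L$ we then have $Z\le B:=\ln L$, with $B\ge1$ and $\eta B\le1/2$. Let $\psi(z)=e^{-z}-1+z$. For $z\le0$, comparing power series gives $e^{\theta z}-1-\theta z\le\theta^2\psi(z)$. For $0\le z\le B$, the inequality $\psi(z)\ge z^2/(2+z)$ gives $e^{\theta z}-1-\theta z\le\theta^2z^2\le3B\theta^2\psi(z)$. Finally $\E_P\psi(Z)\le k$, because $\E_Pe^{-Z}\le1$. Taking expectations proves~\eqref{eq:mgf}.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:lower}]
By~\eqref{eq:stable} with $h=3C_1\eta\eps$, there are $Q_0,Q_1\in\Pc$ with
\[
\KL(P\|Q_i)\le D+C\eta\tau,\qquad\ln\bigl(\mu(Q_1)/\mu(Q_0)\bigr)>\ln\rho+2C_1\eta\eps .
\]
By Lemma~\ref{lem:local},~\eqref{eq:dv} and Jensen's inequality, a law in $\Pc$ with mean outside $[1/M,M]$ has divergence at least $D+\tau/C$. So for large $L$ both means lie in $[1/M,M]$.

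Apply Lemma~\ref{lem:smooth} to get $Q_0',Q_1'$, with log likelihood ratios $Z_0,Z_1$. Their means have ratio greater than $\rho$, so no answer is accurate for both. Convexity of $\KL$ gives $\KL(P\|Q_i')\le D+C\eta\tau$. By~\eqref{eq:mgf}, $\E_Pe^{\eta Z_i}\le e^{\eta D_+}$, where $D_+=D(1+C\eta\ln L)$.

Put $y=L-\ln L$ and $n=\lfloor(y-\sqrt L\ln L)/D_+\rfloor$. Let $E_i$ be the event that $N'\le n$ and the answer has relative error more than $\eps$ for $Q_i'$. It depends only on the first $n$ draws and the auxiliary randomness, and it has probability at most $\delta$ under $Q_i'$. Hence
\[
\Prob_P(E_i)\le\delta e^y+\Prob_P\Bigl(\sum_{j\le n}Z_i(X_j)>y\Bigr)\le\frac2L+e^{-\eta(y-nD_+)}\le\frac3L .
\]
Since $\{N'\le n\}=E_0\cup E_1$, we obtain $\E_PN'\ge(1-6/L)(n+1)$, which implies~\eqref{eq:lower}.
\end{proof}

\subsection{The upper bound}

For each short interval of means, either one bet grows quickly against all of them, or some law in $\Pc$ with nearly such a mean is close to $P$. This is a version of the duality between bets and divergences studied in~\cite{ht,ajg,lrr}.

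\begin{lemma}\label{lem:dual}
Let $I\subset[1/M,M]$ be a closed interval of length at most $\eta\eps$. There are a bet $f_I$ against every point of $I$ and a law $Q_I\in\Pc$ such that
\[
\ln\E_Pf_I^{-\eta}\le-\eta\bigl[(1-3\eta\ln L)\KL(P\|Q_I)-C\eta\tau\bigr]
\]
and $|\ln(\mu(Q_I)/m)|\le C_2\eta\eps$ for all $m\in I$. Here $C_2$ depends only on $A$.
\end{lemma}

\begin{proof}
Write $I=[m',m'']$ and $F=\{q\in\mathcal C:\ell_{m'}(q)\le1,\ \ell_{m''}(q)\le1\}$. This is a compact convex set containing $1$. Its members are bets against every $m\in I$, because $\ell_m(q)$ is convex in $m$. By Fatou's lemma, $\E_Pq^{-\eta}$ attains its minimum $a\in(0,1]$ at some $f=f_I\in F$, and $f>0$ holds $P$-almost surely.

Fix $q\in F$. As $h\downarrow0$, the difference quotients of the convex function $h\mapsto(f+h(q-f))^{-\eta}$ decrease to $-\eta(q-f)f^{-1-\eta}$. They are $P$-integrable for $h\le1/2$, and their expectations are nonnegative by minimality. Monotone convergence gives $\E_P[qf^{-1-\eta}]\le a$. Put $z=f^{-1-\eta}/a$ and let $R$ be the measure $zP$. By homogeneity,
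\[
\int q\,dR\le\max\bigl(\ell_{m'}(q),\ell_{m''}(q)\bigr)\qquad(q\in\mathcal C).
\]
So the convex cone $\{(\ell_{m'}(q)-\int q\,dR,\ \ell_{m''}(q)-\int q\,dR):q\in\mathcal C\}$ misses the open negative quadrant. Separating the two gives $\lambda\in[0,1]$ such that, for all $q\in\mathcal C$,
\[
\int q\,dR\le\lambda\ell_{m'}(q)+(1-\lambda)\ell_{m''}(q)=q_0+q_1\bar m+q_2K(\bar m^2+v).
\]
Here $\bar m=\lambda m'+(1-\lambda)m''$ and $v=\lambda(1-\lambda)(m''-m')^2\le\eta\eps^2$.

Let $r_0=1-R(\R)$, $r_1=\bar m-\int x\,dR$ and $r_2=K(\bar m^2+v)-\int x^2dR$. Taking $q=1$, $q=x$, and $q=(x-y)^2$ for all real $y$ shows that $r_0,r_1,r_2\ge0$ and $r_1^2\le r_0r_2$. Let $Q=R+r_0\delta_{r_1/r_0}$, or $Q=R$ if $r_0=0$. Then $Q$ is a law with mean $\bar m$ and second moment at most $K(\bar m^2+v)$.

Let $Q_I$ be the law $Q'$ from Lemma~\ref{lem:smooth}, with its $Z$ and $k$. The claim about $\mu(Q_I)$ follows at once. Since $Q\ge zP$, we have $e^{-Z}\ge e^{-C\eta\tau}((1-\eta)z+\eta)$ almost surely under $P$. Put $\beta=\eta/(1+\eta)$, so that $\E_Pz^\beta=a^{1-\beta}\le1$. By concavity of $y^\beta$ and~\eqref{eq:mgf},
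\[
e^{-\beta C\eta\tau}a^{1-\beta}\le\E_Pe^{-\beta Z}\le\exp\bigl(-\beta(1-3\eta\ln L)k\bigr).
\]
Take logarithms and use $\beta/(1-\beta)=\eta$.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:upper}]
Cover $[1/M,M]$ by at most $C/\eta$ closed subintervals of length at most $\eta\eps$. Put $h=2C_2\eta\eps$ and $d=(\sqrt D-85h/c)^2\ge D(1-C\eta)$. Call an interval $I$ \emph{close} if $\KL(P\|Q_I)\le d$. By~\eqref{eq:stable}, any two points in the union of the close intervals have log ratio at most $w(d)+h\le\ln\rho$.

Consider the list consisting of $f_-$, $f_+$, and the bets $f_I$ for the intervals that are not close. It has at most $C\sqrt L$ members, and it contains a bet against every mean outside the close intervals. By Lemma~\ref{lem:dual}, and by Lemma~\ref{lem:local} with Jensen's inequality, each member $f$ satisfies
\[
\E_Pf^{-\eta}\le e^{-\eta D_-},\qquad D_-=D(1-C\eta\ln L)>0 .
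\]
If $\prod_{i\le n}f(X_i)\ge e^t$ for every $f$ on the list, then $S_n$ lies in the union of the close intervals, and the stopping condition holds. So by Markov's inequality,
\[
\Prob_P(N>n_j)\le C\sqrt L\,e^{\eta(t-n_jD_-)}\qquad(j=1,\dots,J),
\]
where the case $j=J$ is trivial.

Put $n^*=(t+2\sqrt L\ln L)/D_-$. If $\bar n\le n^*$, then $N\le n^*$. Otherwise let $n_j$ be the first of $n_1,\dots,n_J$ that exceeds $n^*$. Then $n_j\le n^*+\bar n/J+1$ and $\Prob_P(N>n_j)\le CL^{-3/2}$. Lemma~\ref{lem:local} gives $\bar n\le CL/D$ and $1\le C/D$. So in both cases $\E_PN\le n^*+C/D$. Since $t=L+O(\ln L)$, this proves~\eqref{eq:upper}, and Theorem~\ref{thm:main} is complete.
\end{proof}

\section{The size of the saving}\label{sec:constant}

\subsection{A given distribution}

Let $P\in\Pc$ have mean $1$ and standard deviation $s$.

\begin{lemma}\label{lem:ends}
For all $d>0$,
\[
1-m_-(d)\le s\sqrt{2d}+d,\qquad1-1/m_+(d)\le(c+s)\sqrt{e^d-1}.
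\]
\end{lemma}

\begin{proof}
Let $Q\in\mathcal B(d)$ have mean $m$. For $a\in(0,1)$ and $z\ge-a$ we have $\ln(1+z)\ge z-z^2/(2(1-a))$. So~\eqref{eq:dv} with $f(x)=1+a(x-1)$ gives $d\ge a(1-m)-a^2s^2/(2(1-a))$, that is,
\[
1-m\le d+\frac{1-a}a\,d+\frac a{1-a}\cdot\frac{s^2}2 .
\]
Optimizing over $a$ proves the first bound.

The second follows from Nishiyama's bound on the Hellinger distance~\cite{nish}, for which we include a short proof. Let $p,p'$ be densities of $P,Q$, and let $b=\int\sqrt{pp'}\ge e^{-d/2}$. By Cauchy--Schwarz,
\[
(m-1)b=\int(x-1)\sqrt p\,(\sqrt{p'}-b\sqrt p)-\int(x-m)\sqrt{p'}\,(\sqrt p-b\sqrt{p'})\le(s+cm)\sqrt{1-b^2}.
\]
For $m\ge1$, divide by $mb$.
\end{proof}

For small $d$ the two sides behave differently. The mean can be lowered by reweighting $P$. It can be raised both by reweighting and by adding a remote atom that takes up the unused variance $c^2-s^2$.

\begin{lemma}\label{lem:limits}
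If $s<c$, then as $d\downarrow0$,
\[
\frac{1-m_-(d)}{\sqrt d}\to\sqrt2\,s,\qquad\frac{m_+(d)-1}{\sqrt d}\to\sqrt{c^2+s^2}.
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:ends} gives the first upper limit and shows that $m_+(d)\to1$. For the second upper limit, fix $\zeta>0$ and put $H(z)=1-2z+(1+\zeta)z^2>0$. The function $z^{-2}(\ln H(z)+2z)$ is bounded and tends to $\zeta-1$ as $z\to0$. Let $a=\sqrt{d/(c^2+s^2)}$ and $f(x)=H(a(x-1))$. Dominated convergence gives $\E_P\ln f=a^2((\zeta-1)s^2+o(1))$. Uniformly over $Q\in\mathcal B(d)$ with mean $m\ge1$,
\[
\ln\E_Qf\le-2a(m-1)+(1+\zeta)a^2(c^2+o(1)).
\]
So~\eqref{eq:dv} gives $2a(m_+(d)-1)\le(2+\zeta+o(1))d$. Now let $\zeta\downarrow0$.

For the lower limits, let $k$ be bounded with $\E_Pk=0$. Put $v_1=\E_P[(X-1)k]$ and $v_2=\E_Pk^2$. By truncating and centering $x-1$, we can make both arbitrarily close to $s^2$. Fix $b\in(0,c^2-s^2)$. For small $a>0$, consider the laws
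\[
Q_-=(1-ak)P,\qquad Q_+=(1-ba^2)(1+2ak)P+ba^2\delta_{1/a}.
\]
As $a\downarrow0$ their means tend to $1$, and their variances tend to $s^2$ and $s^2+b$. So both eventually lie in $\Pc$. Moreover,
\begin{align*}
\mu(Q_-)&=1-av_1,&\KL(P\|Q_-)&=a^2v_2/2+O(a^3),\\
\mu(Q_+)&=1+a(2v_1+b)+O(a^2),&\KL(P\|Q_+)&\le a^2(2v_2+b)+O(a^3).
\end{align*}
The first lower limit is trivial if $s=0$, and otherwise it is at least $v_1\sqrt{2/v_2}$. The second is at least $(2v_1+b)/\sqrt{2v_2+b}$. Let $v_1,v_2\to s^2$ and $b\to c^2-s^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
For $d>D$,
\[
\eps':=\frac{2\eps}{1+\eps}=1-\frac1\rho<1-\frac{m_-(d)}{m_+(d)}\le(1-m_-(d))+(1-1/m_+(d)).
\]
Put $z=\sqrt{e^D-1}\ge\sqrt D$ and $a=c+(1+\sqrt2)s$. Lemma~\ref{lem:ends} with $d\downarrow D$ gives $\eps'\le az+z^2$, and so $z\ge\eps'/(a+\sqrt{\eps'})$. By~\eqref{eq:log}, $1/D\le z^{-2}+1/2$, which yields~\eqref{eq:explicit}.

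If $s<c$, Lemma~\ref{lem:limits} gives $w(d)\sim(\sqrt{c^2+s^2}+\sqrt2\,s)\sqrt d$ as $d\downarrow0$. The function $w$ is nondecreasing and does not depend on $\eps$, and $\ln\rho\sim2\eps$. The limit follows.
\end{proof}

\subsection{The worst case}

When two laws are tested against each other with a fixed sample, errors come from samples that resemble a law lying between them. For the pair below, that intermediate law is outside $\Pc$, so a sequential scheme need not be fast on it.

We use the identity
\[
\KL(P\|Q)=\int_0^1\chi^2(P\|R_\lambda)\,\frac{d\lambda}\lambda,\qquad R_\lambda=(1-\lambda)P+\lambda Q,
\]
for which see Nishiyama and Sason~\cite{ns}. Cauchy--Schwarz gives $\chi^2(P\|R)\ge(\mu(P)-\mu(R))^2/\mathrm{Var}(R)$, with equality on a two-point space. So, as in~\cite{ns}, if $\Delta=\mu(Q)-\mu(P)\ne0$ then
\begin{equation}\label{eq:ns}
\KL(P\|Q)\ge\int_0^1\frac{\lambda\Delta^2\,d\lambda}{(1-\lambda)\mathrm{Var}(P)+\lambda\mathrm{Var}(Q)+\lambda(1-\lambda)\Delta^2},
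\end{equation}
with equality when $P$ and $Q$ have the same two-point support.

We also use Chernoff's theorem~\cite[Section 11.9]{ct}. For distinct laws $Q_0,Q_1$ with the same finite support, the least sum of the two error probabilities of a test based on $n$ draws is $e^{-n(I^*+o(1))}$, where
\[
I^*=-\min_{0\le\lambda\le1}\ln\sum_xQ_0(x)^\lambda Q_1(x)^{1-\lambda}.
\]
Moreover $I^*=\KL(P^*\|Q_0)=\KL(P^*\|Q_1)$ for a law $P^*\propto Q_0^\lambda Q_1^{1-\lambda}$ with $0<\lambda<1$.

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
Let $m_0=1-\eps$ and $m_1=1+\eps$. The polynomial $x^2-2Kx+K(1-\eps^2)$ is positive at $0$ and equals $-c^2m_i^2$ at $m_i$. So it has two positive roots, with $m_0$ and $m_1$ strictly between them. Let $Q_i$ be the law on these roots with mean $m_i$. Its second moment is $2Km_i-K(1-\eps^2)=Km_i^2$, so $Q_i\in\Pc$. Let $I^*$ and $P^*$ belong to this pair.

An $(\eps,\delta)$-ras with at most $n$ draws distinguishes the corresponding pair for any $\eps''\in(\eps,1)$, with both errors at most $\delta$. Since $I^*$ is continuous in $\eps$, Chernoff's theorem gives
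\begin{equation}\label{eq:fixed}
n\ge(1-o(1))L/I^*\qquad(\delta\to0).
\end{equation}

By~\eqref{eq:ns}, laws $P,Q\in\Pc$ with $\mu(Q)/\mu(P)=r$ satisfy
\[
\KL(P\|Q)\ge\Lambda(r):=\int_0^1\frac{\lambda(r-1)^2\,d\lambda}{c^2(1-\lambda+\lambda r^2)+\lambda(1-\lambda)(r-1)^2}.
\]
The function $\Lambda$ decreases on $(0,1]$ and increases on $[1,\infty)$, because $(r-1)^2/(1-\lambda+\lambda r^2)$ does.

On two points, $P^*$ is a nontrivial mixture of $Q_0$ and $Q_1$. So its mean $\mu^*$ lies in $(m_0,m_1)$, and by strict convexity its second moment exceeds $K(\mu^*)^2$. The equality case of~\eqref{eq:ns} now shows that $I^*=\KL(P^*\|Q_i)<\Lambda(m_i/\mu^*)$ for $i=0,1$.

Finally, let $P\in\Pc$ have mean $1$. If two means have ratio greater than $\rho=m_1/m_0$, one of them lies outside $[m_0/\mu^*,m_1/\mu^*]$. Hence
\[
D\ge\min_{i}\Lambda(m_i/\mu^*)>I^*,
\]
and the middle term does not depend on $P$. Comparing~\eqref{eq:upper} with~\eqref{eq:fixed} finishes the proof.
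\end{proof}

\section{Computation}\label{sec:comp}

The function $\Psi$ is monotone and takes $O(\bar n)$ operations to evaluate, so $\bar\mu$ can be located by bisection. For a given $m$, finding $\ln W_n(m)$ means maximizing a concave function over a convex set in the plane.

The stopping condition is checked fewer than $L$ times. It is a first-order statement over the reals with a fixed number of variables and a fixed number of polynomials, each of degree $O(n)$. Quantifier elimination~\cite{bpr} therefore decides it with polynomially many arithmetic operations and comparisons. We have not tried to optimize this step, since our measure of cost is the number of draws.

\section{Numerical examples}\label{sec:num}

The numbers in this section come from formulas, not simulation. Table~\ref{tab} compares~\eqref{eq:asym} with~\eqref{eq:huber}.

\begin{table}[ht]
\centering
\caption{Expected number of draws as a fraction of~\eqref{eq:huber}, in the limit $\eps,\delta\to0$.}\label{tab}
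\smallskip
\begin{tabular}{lccccc}
\toprule
$s/c$&$0$&$0.25$&$0.5$&$0.75$&$\to1$\\
\midrule
fraction&$0.125$&$0.240$&$0.416$&$0.667$&$\to1$\\
\bottomrule
\end{tabular}
\end{table}

The constant $C$ produced by our proof is large, but the algorithm itself involves no hidden constants. For instance, take $c=2$, $\eps=0.1$ and $\delta=10^{-6}$. Then~\eqref{eq:huber} equals $11754$, while $\bar n=11622$, $J=15$ and $t\approx28.09$.

Suppose that $X=1$ always. The bet $x/m$ gives $W_n(m)\ge m^{-n}$. For $m>1$, the member of $F_m$ proportional to $(x-m-c^2m^2/(m-1))^2$ gives $W_n(m)\ge(1+(1-1/m)^2/c^2)^n$. At $n_5=3874$ these bounds force $S_n\subset(0.992,1.206)$, and the ratio of these endpoints is below $\rho=11/9$. So the scheme stops after less than a third of the draws in~\eqref{eq:huber}.

\section{Conclusion}

Under a bound on the relative standard deviation, the least expected cost of an $(\eps,\delta)$-ras at a law $P$ is $(1+o(1))\ln(1/\delta)/D$. One scheme attains this for all $P$ at once and never takes more draws than the estimator of~\cite{huber19}. For a fixed law and small $\eps$, the leading constant improves whenever the bound $c$ is not tight, by a factor of at most eight. We do not know the true order of the remainder in Theorem~\ref{thm:main}, or the exact value of $\inf_PD$.

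\end{document}
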